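# Privacy for All but $d$ Records

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chawla, Dwork, McSherry, Smith and Wee proposed to judge a sanitized database by whether an adversary can *isolate* one of its records. For some basic tasks, such as learning a threshold on the line, isolation cannot be avoided. We ask how many records must then be given up, and what can be promised to everyone else. We let the sanitizer choose a few *exceptions*, and require $(\varepsilon,\delta)$-differential privacy for all other respondents.

We prove three results, for arbitrary discrete data distributions and with no bound on running time.

1. Every class of VC dimension $d$ can be learned, properly and agnostically, with $d$ exceptions, whatever the accuracy. This is optimal in the worst case.
2. If the respondents are divided into finitely many groups, we determine exactly, for every VC class, how many groups must contain an exception. The value zero recovers the equivalence of private and online learnability.
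3. Any sanitizer from which, under every distribution, at most $s$ records can be isolated can be imitated, given more data, by one that is differentially private with $s$ exceptions.

## 1 Introduction

A census bureau holds records drawn independently from an unknown distribution, and wants to publish something useful about them. Chawla et al. [8] declared a breach as soon as an adversary singles out one record, and asked which functions can be published safely. Differential privacy [11] later gave a guarantee that holds against arbitrary side information. It also turned out to forbid some elementary tasks. Halfspaces cannot be learned privately from any amount of data, even in one dimension [2, 6].

Both definitions treat the loss of one record and the loss of all records alike. A bureau that must do an unsafe task would want to know more. How many people must be exposed? Does the number grow with the accuracy? Can the others be protected in full? The literature answers only in part.

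- A class is privately learnable exactly when its Littlestone dimension is finite [2, 5]. This says when the number of exposed people can be zero.

- In semi-private learning, some records are declared public in advance [3]. For VC dimension $d$ and excess error $\alpha$, about $d/\alpha$ public records suffice. If the Littlestone dimension is infinite, $\Omega(1/\alpha)$ are necessary [1]. So the number grows without bound as the error falls.

- A sample compression scheme describes a hypothesis by a few records, which one could choose with the exponential mechanism and publish. The best general schemes have size about $d^2$ [7]. Schemes whose output stays in the class can need size exponential in $d$ [23].

- Differential privacy prevents singling out [9]. This says nothing about the other respondents once some have been singled out.

**A Natural Suggestion.** One could fit the model on a small random subsample and accept the loss of that subsample. This is semi-private learning, and it costs $\Omega(1/\alpha)$ records. Yet a threshold can be described by one well-chosen record near the boundary. The sanitizer should be allowed to look before it chooses. The difficulty is that the choice then carries information about the records that were passed over.

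### 1.1 Our Approach

- **Privacy.** The sanitizer announces a set of exceptions. For every other respondent, the entire output, including the choice of exceptions, must be differentially private on every database.

- **Utility.** We mostly consider fitting a model from a given class. One of our results covers arbitrary statistical tasks.

- **What is counted.** We minimize the number of exceptions. The database may be large, and computation is free.

## 2 What Does It Mean to Give Up a Record?

All distributions, including those of a sanitizer's output, are discrete. No bound depends on their support. A database is a tuple $z=(z_1,\dots,z_N)$, and $z_J$ is its restriction to $J\subseteq[N]$. We write $J+i$ for $J\cup\{i\}$. The parameters $\alpha,\beta,\varepsilon,\delta$ lie in $(0,1/2)$.

### 2.1 The Adversary's Count

As in [8], an *isolator* knows the distribution $D$ and sees the output. As in [9], it answers with a set $P$ of possible records that is rare under $D$.

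**Definition 1.** A sanitizer on $n$ records is *$(s,w,\gamma)$-resistant* if the following holds for every $D$ and every isolator whose answers satisfy $D(P)\le w$. On a database drawn from $D^n$, the probability that more than $s$ records lie in $P$ is at most $\gamma$.

Our attack will name records exactly. Naming a point of $\mathbb R^p$ that occurs once in the database $c$-isolates it in the geometric sense of [8], for every $c$ and every crowd size $t\ge2$.

### 2.2 The Respondent's Guarantee

**Definition 2.** Let $\mathcal A$ map a database to a pair $(y,R)$ with $R\subseteq[N]$. It is *$(\varepsilon,\delta)$-private with exceptions* if, for every $i$, all $z,z'$ that differ only in record $i$, and every event $E$,
$$\Pr[\mathcal A(z)\in E,\ i\notin R]\le e^{\varepsilon}\Pr[\mathcal A(z')\in E,\ i\notin R]+\delta,$$
and $\Pr[i\in R]\le\varepsilon$ on every database. It has *$s$ exceptions* if always $|R|\le s$.

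With no exceptions this is differential privacy. The records $z_R$ can be published verbatim at no cost to anyone else, because $z_R=z'_R$ when $i\notin R$.

**Lemma 1.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-private with exceptions, let $z\sim D^N$, and let an isolator answer with $D(P)\le w$. The probability that $z_i\in P$ for some $i\notin R$ is at most $N(e^\varepsilon w+\delta)$.*

*Proof.* Fix the isolator's coins and an index $i$. Obtain $z'$ by redrawing record $i$. For fixed $z,z'$, apply Definition 2 to the event that $P$ contains $z_i$. Then average over $z,z'$. Since $z_i$ is independent of $\mathcal A(z')$, the right side is at most $e^\varepsilon w+\delta$. Sum over $i$. □

## 3 Requirements for the Sanitizer

In the learning problem, a record consists of a point $x\in X$, a label in $\{0,1\}$, and a *group* in $[r]$. Groups may be counties, contributing databases, or the cells of any finite partition. They play no part in the error of a hypothesis.

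Let $H\subseteq\{0,1\}^X$. An *$(\alpha,\beta)$-learner* outputs $y:X\to\{0,1\}$ such that, for every $D$, with probability at least $1-\beta$,
$$\mathrm{err}_D(y)\le\inf_{h\in H}\mathrm{err}_D(h)+\alpha .$$
It is *proper* if $y\in H$. A distribution is *realizable* if some $h\in H$ has error zero.

Throughout, $H$ has VC dimension $1\le d<\infty$. Let $\Pi(K)$ be the largest number of labelings that $H$ induces on $K$ points. Sauer's lemma gives $\Pi(K)\le2K^d$. The *VC density* is
$$v=\inf\{a:\Pi(K)=O(K^a)\}.$$

**Definition 3.** The class $H$ has *$k$ independent thresholds of length $\ell$* if there are points $a^j_i$, for $j\in[k]$ and $i\in[\ell]$, with the following property. For every $(t_1,\dots,t_k)\in\{0,\dots,\ell\}^k$, some $h\in H$ has $h(a^j_i)=1$ exactly when $i\le t_j$. The *order dimension* of $H$ is the largest $k\ge0$ for which this holds for every $\ell$.

From now on $k$ denotes the order dimension. Since $(\ell+1)^k\le\Pi(k\ell)$ for all $\ell$,
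$$k\le\lfloor v\rfloor\le d .$$
By a theorem of Shelah, $k=0$ exactly when the Littlestone dimension is finite (see [2]).

## 4 Two Sanitizers

Both sanitizers begin by forming a set $J$ that contains each index independently with a small probability. After that they look only at $z_J$.

### 4.1 The Sunflower Sanitizer

Fix a well-ordering of $H$, integers $n>s$, and a number $\tau$. For an $n$-element set $S\subseteq J$, let $F(S)$ be the first hypothesis that labels all records of $S$ correctly, if there is one.

Call $R\subseteq J$ *allowed* if $|R|\le s$. For Theorem 3 we also require that its records lie in at most $k$ groups.

A *sunflower for $(h,R)$* is a collection of $n$-element sets $S\supseteq R$, all with $F(S)=h$, whose *petals* $S\setminus R$ are pairwise disjoint. If there are many petals, then no single record outside $R$ is responsible for $h$.

Let $\sigma_J(h,R)$ be the largest number of petals of such a sunflower inside $J$. Let $\mathrm{ex}_J(h)$ be the number of errors of $h$ on $z_J$, minus the least number made by any member of $H$. Put
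$$q_J(h,R)=\max\bigl\{0,\ \min\{\sigma_J(h,R),\ \tau-\mathrm{ex}_J(h)\}\bigr\},\qquad \Gamma=\Pi(N)(N+1)^s .$$

1. Form $J$ at rate $\varepsilon/8$.
2. Give each pair $(h,R)$ with $R$ allowed the weight $W_J(h,R)=2^{q_J(h,R)}-1$. Give a symbol $\bot$ the weight $\Gamma/\delta$.
3. Draw an outcome with probability proportional to its weight. If it is $\bot$, output the first member of $H$ and $R=\emptyset$.

### 4.2 The List Sanitizer

Let $\mathcal M$ be any sanitizer on $n$ records, and let $0<\gamma<1/5$. Put $\theta=\gamma2^{-n}$ and $m=1+\lceil\log_2(1/\delta)\rceil$. For $u\in J^n$, let $S(u)$ be its set of entries. Define
$$f_J(y,R)=\sum_{u\in J^n:\ R\subseteq S(u)}\Pr[\mathcal M(z_u)=y].$$
When $f_J(y,R)>0$, define two more objects.

- The number $\rho_J(y,R)\ge1$ is the least size of a set $T\subseteq J\setminus R$ with $f_{J\setminus T}(y,R)\le\theta f_J(y,R)$. It is $\infty$ if there is no such set.
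- The set $\mathrm{Heavy}(y,R)$ consists of the $i\in J\setminus R$ with $f_J(y,R+i)\ge(\theta/m)f_J(y,R)$.

Let $L_0(y)=\emptyset$. Let $L_{j+1}(y)$ be the union of $L_j(y)$ and all sets $\mathrm{Heavy}(y,R)$ with $R\subseteq L_j(y)$ and $f_J(y,R)>0$. Below, to *abort* is to output $(\bot,\emptyset)$.

1. Form $J$ at rate $\varepsilon\theta^2/4$, and abort if it is empty.
2. Draw $u\in J^n$ uniformly. Let $S=S(u)$ and $y=\mathcal M(z_u)$. Draw $j$ uniformly from $\{0,\dots,\lceil n/\gamma\rceil-1\}$, and let $L=L_j(y)$.
3. With probability $\gamma$, abort. With probability $\gamma$, let $R$ be a uniformly random subset of $S$. Otherwise let $R=S\cap L$.
4. Output $(y,R)$ with probability $\varphi_J(y,R)=\min\{1,2^{\rho_J(y,R)-m}\}$. Otherwise abort.

## 5 Summary of Results

### 5.1 Learning

#### 5.1.1 All but $d$ Records

**Theorem 2.** *For all $\alpha,\beta,\varepsilon,\delta$, the class $H$ has a proper $(\alpha,\beta)$-learner that is $(\varepsilon,\delta)$-private with $\lfloor v\rfloor\le d$ exceptions. For fixed $H$, its database size is polynomial in $1/\alpha$, $1/\varepsilon$ and $\log(1/\beta\delta)$. With $2d-1$ exceptions, it suffices to take*
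$$N=\tilde O\!\left(\frac{d^4\,(d+\log(1/\beta\delta))^2}{\alpha^5\varepsilon}\right).$$

A semialgebraic class with $p$ real parameters has $v\le p$, by the bound on the number of sign patterns of polynomials (see [20]). So a ReLU classifier with $p$ weights can be fitted with $p$ exceptions, whatever its depth.

#### 5.1.2 All but $k$ Groups

**Theorem 3.** *For every $r$ and all $\alpha,\beta,\varepsilon,\delta$, the class $H$ has a proper $(\alpha,\beta)$-learner that is $(\varepsilon,\delta)$-private with $\lfloor v\rfloor$ exceptions, which always lie in at most $k$ groups. Its database size is $O_{H,\alpha,r}\bigl(\varepsilon^{-1}\log(1/\beta\delta\varepsilon)\bigr)$.*

The hidden constant comes from Ramsey's theorem and is very large.

#### 5.1.3 A Matching Attack

**Theorem 4.** *Let $k\ge1$ and $\gamma,w>0$. Consider any learner, proper or not, on any fixed number of records. Suppose that on every realizable distribution its error is at most $1/(4k)$ with probability at least $1-\beta$.*

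*Then there are a realizable $D$, uniform on at least $1/w$ points, and an isolator that names $k$ distinct records, such that with probability at least $1-\beta-\gamma$ each of them occurs exactly once in the database. They lie in $\min\{k,r\}$ different groups.*

The distribution depends on the learner. The isolator only evaluates the published hypothesis at finitely many points.

**Corollary 5.** *Consider $(\alpha,\beta)$-learners for $H$ that are $(\varepsilon,\delta)$-private with exceptions, where $4k\alpha\le1$, and where $N$ and $\delta$ may be chosen freely subject to $N\delta\le1/4$.*

1. *The least number of groups to which the exceptions can always be confined is exactly $\min\{k,r\}$.*
2. *The least number of exceptions lies between $k$ and $\lfloor v\rfloor$. It is zero exactly when $k=0$.*

*Proof.* The upper bounds are Theorem 3 with $\delta$ small. For the lower bounds, apply Lemma 1 to the isolator of Theorem 4. All $k$ named records are exceptions with probability at least $1-\beta-\gamma-N(e^\varepsilon kw+\delta)$. This is positive for small $\gamma$ and $w$. □

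**Remark 1.** The two bounds in part 2 often meet.

- Halfspaces in $\mathbb R^p$ need exactly $p$ exceptions. Here $\Pi(K)=O(K^p)$. A hyperplane can cut $p$ vertical segments, over affinely independent points of $\mathbb R^{p-1}$, at arbitrary heights.
- Intersections of $t$ halfspaces in $\mathbb R^p$, for $p\ge2$, need exactly $tp$. Here $\Pi(K)=O(K^{tp})$, and we use $p$ short segments across each facet of a polyhedron with $t$ facets.
- The class of $d$ independent thresholds on $d$ disjoint lines has VC dimension $d$ and needs exactly $d$ exceptions.

### 5.2 Arbitrary Sanitizers

The next theorem assumes nothing about $\mathcal M$. It says that, after sampling and a small perturbation, each record given to $\mathcal M$ is either on a short list that an adversary can compute, or is differentially private.

**Theorem 6.** *For every $n$ and $\gamma$ there is a constant $c$ such that, for every $\mathcal M$, $N$, $\varepsilon$ and $\delta$, the list sanitizer is $(\varepsilon,\delta)$-private with exceptions. Moreover, for every database and every nonempty $J$:*

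1. *The list $L$ depends only on $z_J$, $y$ and $j$, and has at most $m^c$ elements. If it contains an index, it contains all indices of $J$ with the same record.*
2. *With probability at least $1-5\gamma$, the output is $(y,S\cap L)$.*

The bound on $|L|$ does not depend on $N$.

**Corollary 7.** *If $\mathcal M$ is $(s,w,\gamma)$-resistant, there is a sanitizer on $N=O_{n,\gamma}(m^c/\varepsilon w)$ records that is $(\varepsilon,\delta)$-private with $s$ exceptions. For every $D$, its output $y$ on $D^N$ is within statistical distance $8\gamma$ of the output of $\mathcal M$ on $D^n$.*

A *task* specifies a set of acceptable outputs for each distribution.

**Corollary 8.** *For every task and every $s$, the following are equivalent.*

1. *For every $\gamma>0$, some sanitizer solves the task with probability $1-\gamma$ and is $(s,w,\gamma)$-resistant for some $w>0$.*
2. *For all $\gamma,\varepsilon>0$, some sanitizer, on some number $N$ of records, solves the task with probability $1-\gamma$ and is $(\varepsilon,\gamma/N)$-private with $s$ exceptions.*

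*Proof.* Given 1, apply Corollary 7. There $N$ is polylogarithmic in $1/\delta$, so $N\delta\to0$ as $\delta\to0$. Given 2, apply Lemma 1 with $w$ small. In both directions, rescale $\gamma$. □

## 6 Recent Related Work

The closest results are those of Alon, Bassily and Moran [1] and of Bun, Livni and Moran [5]. Theorem 2 replaces the roughly $d/\alpha$ public records of [1] by $d$ chosen ones. It uses more data, and $\delta>0$ where [1] has $\delta=0$. The case $k=0$ of Theorem 3 is known, with much better sample bounds [5, 14, 22]. Our proof does not use those results, or any online learner.

Compression is a stronger requirement than ours, since our hypothesis may depend privately on all the other records. We make no claim about the sample compression conjecture. Kearns et al. [18] also protect only part of a population, but there the unprotected people are specified by the problem.

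Several ingredients come from earlier work.

- The order dimension is a one-relation version of Shelah's IRD patterns and of the op-dimension of Guingona and Hill [16]. Homogeneous arrays are the finite form of mutually indiscernible sequences.
- Counting the outputs of a first-consistent rule by Sauer's lemma is used by Steinke and Zakynthinou [24] to bound conditional mutual information.
- The argument with maximal families of petals is due to Erdős and Rado [13].
- The sanitizers use the exponential mechanism [21], ideas from the choosing mechanism [3] and from propose-test-release [10], and amplification by sampling [17].
- The use of Ramsey's theorem in Theorem 4, and the search for a jump in the predictions, follow Alon et al. [2], who treat one threshold.

Levi and Dagan [19] reconstruct records in stochastic convex optimization, at the optimal sample size. Bun et al. [4] prove that several stability notions are equivalent to differential privacy. Corollary 8 is in the same spirit, but also covers tasks that have no private solution.

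## 7 Two Proof Sketches

Complete proofs are in the appendices.

### 7.1 Why $d$ Records Suffice

On $K$ consistent records, the rule $F$ takes $O(K^d)$ values. So some accurate hypothesis is returned by an $\Omega(K^{-d})$ fraction of all $n$-element sets. Suppose these sets contain no large sunflower with a core of size at most $d$. Then each of them contains one of a few fixed $(d+1)$-element sets. That makes their fraction about $K^{-d-1}$, which is too small.

### 7.2 Why $k$ Groups Suffice

Arrange records in rows, each within one group, so that any choice of one record per row forces accuracy. Choose several records from each row and apply $F$. By Ramsey's theorem, we may assume that the result is right on all or on none of the records between two consecutive chosen ones.

If it is right on both sides of a chosen record, that record can be moved without changing $F$. So $F$ can depend only on rows in which it is wrong somewhere. Each such row has a place where right changes to wrong, and these places can be moved independently. Hence there are at most $k$ such rows.

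## 8 Summary and Future Work

The number of records that an adversary can isolate is also the number that must be excepted from differential privacy. For learning, it is at most the VC dimension, however small the error.

We have determined the number of *groups* for every VC class. We have not determined the number of *records* when $0<k<\lfloor v\rfloor$, and we do not know whether it is always $k$. It is also open whether $d$ exceptions can be achieved with a database of size polynomial in $d$, and for which classes the sanitizers can be made efficient.

## A The Sunflower Sanitizer

### A.1 Privacy

**Lemma 9.** *Let $\mathcal B$ map $z_J$ to a pair $(y,R)$ with $R\subseteq J$, and let $\Lambda\ge1$. Suppose that for all $z$, $J$, $i\notin J$ and $E$,*
$$\Pr[\mathcal B(z_{J+i})\in E,\ i\notin R]\le\Lambda\Pr[\mathcal B(z_J)\in E]+\delta. \tag{1}$$
*If $J$ is formed at rate $p=\varepsilon/(2\Lambda)$, then $\mathcal A(z)=\mathcal B(z_J)$ is $(\varepsilon,\delta)$-private with exceptions.*

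*Proof.* Clearly $\Pr[i\in R]\le p\le\varepsilon$. Let $z,z'$ differ only in record $i$. Let $\nu$ be the probability of $E$ given $i\notin J$, which is the same for both. Then
$$\Pr[\mathcal A(z)\in E,\ i\notin R]\le(1-p)\nu+p(\Lambda\nu+\delta),$$
$$\Pr[\mathcal A(z')\in E,\ i\notin R]\ge(1-p)\nu .$$
Finally, $1+p\Lambda/(1-p)\le1+\varepsilon\le e^\varepsilon$. □

**Lemma 10.** *The sunflower sanitizer is $(\varepsilon,\delta)$-private with exceptions.*

*Proof.* Each value $F(S)$ is the first hypothesis having its own labeling of $z_J$. So $F$ takes at most $\Pi(|J|)$ values on subsets of $J$, and at most $\Gamma$ pairs have positive weight.

Let $i\notin J$ and $R\subseteq J$. The index $i$ lies in at most one petal of a sunflower, so $\sigma_J\le\sigma_{J+i}\le\sigma_J+1$. Also $|\mathrm{ex}_{J+i}-\mathrm{ex}_J|\le1$. Hence $|q_{J+i}-q_J|\le1$, and
$$W_{J+i}(h,R)\le2W_J(h,R)+1,\qquad W_J(h,R)\le2W_{J+i}(h,R)+1 .$$

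Let $Z_J$ be the total weight, including that of $\bot$. Sum the second inequality over the pairs with $W_J>0$. Since $\bot$ has weight at least $\Gamma$, this gives $Z_J\le2Z_{J+i}$. Now sum the first inequality over the pairs in $E$ with $i\notin R$ and $W_{J+i}>0$. The left side of (1) is at most
$$\frac{2W_J(E)+\Gamma}{Z_{J+i}}\le4\,\frac{W_J(E)}{Z_J}+\delta ,$$
where $W_J(E)$ includes the weight of $\bot$ if $\bot$ leads to an output in $E$. Apply Lemma 9 with $\Lambda=4$. □

### A.2 Accuracy

A set of indices is *consistent* if some member of $H$ labels all its records correctly. A hypothesis is *good* for such a set if it errs on at most an $\alpha$ fraction of it.

Call a function $K(m)\ge m$ a *sunflower bound* if every consistent set of size at least $K(m)$ contains a sunflower with $m$ petals for some $(h,R)$, with $h$ good and $R$ allowed. In Appendices A and B, $m$ always denotes a number of petals.

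**Lemma 11.** *Let $K(\cdot)$ be a sunflower bound. Put $\mu=\varepsilon N/8$, $\tau=3\alpha\mu$ and $m=\lceil\log_2(1+\Gamma/\beta\delta)\rceil$. There is an absolute constant $C$ such that, if*
$$\mu\ge C\,\frac{d+\log(1/\beta)}{\alpha^2}\qquad\text{and}\qquad\alpha\mu\ge K(m),$$
*then the sunflower sanitizer is a proper $(8\alpha,3\beta)$-learner.*

*Proof.* We use Chernoff's bound and uniform convergence for VC classes. With probability at least $1-2\beta$, we have $\mu/2\le|J|\le2\mu$, and the error rate of every $h\in H$ on $z_J$ is within $\alpha$ of $\mathrm{err}_D(h)$. Assume this. Then every $h$ with $\mathrm{ex}_J(h)\le\tau$ has excess error at most $6\alpha+2\alpha$.

Take a hypothesis with the fewest errors on $z_J$, and let $J^*$ be the set on which it is right. For any $h$, the number $\mathrm{ex}_J(h)$ is at most the number of errors of $h$ on $J^*$. If $|J^*|<\alpha\mu$, every possible output is therefore accurate.

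Otherwise there is a pair $(h,R)$, with $R$ allowed, such that $\sigma_J(h,R)\ge m$ and $\mathrm{ex}_J(h)\le2\alpha\mu$. It has $q_J(h,R)\ge m$, so its weight is at least $\Gamma/\beta\delta$. Thus $\bot$ has probability at most $\beta$. Every other outcome of positive weight has $\mathrm{ex}_J<\tau$. □

### A.3 Finding Sunflowers by Counting

Fix a consistent set $J^*$ of size $K$. We use two facts here and in Appendix B.

*Nets.* A subset of $J^*$ is a *net* if every hypothesis that is right on it is good for $J^*$. By the $\varepsilon$-net theorem (see [20]), there is $n_0=O((d/\alpha)\log(1/\alpha))$ such that a uniformly random subset of any size at least $n_0$ is a net with probability at least $3/4$.

*Blockers.* Suppose $\sigma_{J^*}(h,R)<m$, where $|R|<n$. Let $T(h,R)$ be the union of the petals of a largest sunflower for $(h,R)$ in $J^*$. It is disjoint from $R$ and has at most $mn$ elements. By maximality, it meets every $n$-element set $S\subseteq J^*$ with $S\supseteq R$ and $F(S)=h$.

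*Proof of Theorem 2.* Take $n=\max\{n_0,s+1\}$. At least half of the $n$-element subsets of $J^*$ are nets, and $F$ takes at most $\Pi(K)$ values. So some good $h$ equals $F(S)$ for at least a $1/(2\Pi(K))$ fraction of all $n$-element sets $S$.

Suppose that $\sigma_{J^*}(h,R)<m$ for every $R$ with $|R|\le s$. A set $S$ with $F(S)=h$ then contains some $i_1\in T(h,\emptyset)$, some $i_2\in T(h,\{i_1\})$, and so on up to $i_{s+1}$. There are at most $(mn)^{s+1}$ such sequences. Each lies in at most an $(n/K)^{s+1}$ fraction of the $n$-element sets. Therefore
$$K^{s+1}\le2\,\Pi(K)\,(mn^2)^{s+1}. \tag{2}$$

If $s=\lfloor v\rfloor$, then $\Pi(K)=O(K^a)$ for some $a<s+1$. So (2) fails once $K$ exceeds a polynomial in $mn^2$ that depends only on $H$. This polynomial is a sunflower bound.

If $s=2d-1$, use $\Pi(K)\le2K^d$. Then (2) fails for $K\ge5(mn^2)^2$, so $5(mn^2)^2$ is a sunflower bound.

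In Lemma 11 we have $m=O(d\log N+\log(1/\beta\delta))$. Its conditions therefore hold for the stated database sizes. Apply Lemmas 10 and 11, and rescale $\alpha$ and $\beta$. □

## B Confining the Exceptions to $k$ Groups

Let $s=\lfloor v\rfloor$ and $n=(s+1)n_0$. A set is now allowed if it has at most $s$ records, lying in at most $k$ groups. Choose $\ell$ so that $H$ does not have $k+1$ independent thresholds of length $\ell$. Since $s+1>v$, we can choose $\lambda\ge\ell+2$ with
$$\lambda^{s+1}>\Pi\bigl((s+1)\lambda\bigr). \tag{3}$$

### B.1 Homogeneous Arrays

An *array* consists of $n_0$ disjoint ordered rows of indices from a consistent set $J^*$. A *transversal* picks one index from each row, and a *frame* picks $s+1$ from each row.

The $i$-th pick of a frame in row $j$ occupies *slot* $(j,i)$. The picks divide the rest of row $j$ into *gaps* $(j,0),\dots,(j,s+1)$. Slot $(j,i)$ lies between gaps $(j,i-1)$ and $(j,i)$.

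An array is *homogeneous* if both of the following hold.

- The records of each row share one label and one group.
- Each gap $(j,i)$ can be marked *right* or *wrong* so that, for every frame $S$, the hypothesis $F(S)$ is right on all records in right gaps and wrong on all records in wrong gaps.

**Lemma 12.** *A homogeneous array with rows of length $(s+1)\lambda$ has frames $S,S'$ such that $F(S)=F(S')$ and $S\cap S'$ is allowed.*

*Proof.* Cut each row into $s+1$ consecutive intervals of length $\lambda$. We consider only frames in which slot $(j,i)$ lies in the $i$-th interval of row $j$. The positions of the slots can then be chosen independently.

On the interval of a slot, $F(S)$ is right at the slot itself. Before and after the slot it follows the marks of the two adjacent gaps. So its behavior on this interval depends only on the position of this slot.

Call a slot *free* if both adjacent gaps are right, and *tight* otherwise.

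*Step 1: moving a free slot does not change $F$.* Let $S,S'$ differ only in a free slot. Then $F(S)$ is right on all of $S'$, so $F(S')$ comes no later than $F(S)$ in the ordering of $H$. By symmetry they are equal.

*Step 2: at most $s$ slots are tight.* The position of a tight slot is the first, or else the last, place in its interval where $F(S)$ is right. So its $\lambda$ positions give $\lambda$ different labelings of the interval. Hence $s+1$ tight slots would give $\lambda^{s+1}$ labelings of $(s+1)\lambda$ points, contrary to (3).

*Step 3: at most $k$ rows have a tight slot.* Such a row has a wrong gap. It has $s+1$ slots, so by Step 2 it also has a free slot, and hence a right gap. Some slot in the row therefore lies between a right gap and a wrong gap.

Consider the records at positions $2,\dots,\ell+1$ of that slot's interval. Move the slot through positions $1,\dots,\ell+2$. The subset of these $\ell$ records on which $F(S)$ is right runs through all initial segments, or through all final segments. The row has a single label, so the same is true of the subset that $F(S)$ labels 1. Reversing the order if necessary, we obtain a threshold of length $\ell$.

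Slots in different rows move independently. So $k+1$ such rows would contradict the choice of $\ell$.

To finish, let $S$ have every slot at position 1. Obtain $S'$ by moving the free slots to position 2, one at a time. By Step 1, $F(S)=F(S')$. The set $S\cap S'$ consists of the tight slots, and is allowed by Steps 2 and 3. □

### B.2 From Two Petals to Many

We use two classical theorems.

- *Erdős's box theorem* [12]. For all $n_0$ and $b$, if $a$ is large enough, then every set containing at least half of $[a]^{n_0}$ contains a product of $n_0$ sets of size $b$.

- *The product Ramsey theorem* [15]. Fix $n_0$, $t$, $b$ and a number of colors, and take $n_0$ sufficiently large sets. Color the ways of choosing a $t$-element subset from each. Then the sets have $b$-element subsets within which all choices have the same color.

**Lemma 13.** *There is $a=a(H,\alpha,r)$ with the following property. Suppose an array has rows of length $a$, and at least half of its transversals are nets. Then it contains frames $S,S'$ such that $F(S)=F(S')$ is good and $S\cap S'$ is allowed.*

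*Proof.* By the box theorem, pass to long subrows all of whose transversals are nets. Every frame contains a transversal, so $F(S)$ is now good for every frame $S$. By pigeonhole, pass to long subrows with constant label and group.

Now color each choice of $s+2$ indices per row by a table. For each way of deleting one index from each row, the table records on which of the deleted records the value of $F$ on the remaining frame is right. Pass to monochromatic subrows of length $(s+1)\lambda+1$, and set aside the last index of each row.

Take a frame $S$ in what remains, and an index $x\notin S$ in row $j$. Extend $S+x$ by the set-aside indices of the other rows. The common color shows that whether $F(S)$ is right on $x$ depends only on the gap containing $x$. So the remaining array is homogeneous, and Lemma 12 applies. □

*Proof of Theorem 3.* Let $g=n_0a$. We claim that $K(m)=3^{g+1}gnm$ is a sunflower bound. The theorem then follows from Lemmas 10 and 11.

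Suppose that $|J^*|=K\ge K(m)$, and that $\sigma_{J^*}(h,R)<m$ whenever $h$ is good and $R$ is allowed. Each such pair has a blocker $T(h,R)$.

Fill an array $U$, with rows of length $a$, with distinct uniformly random indices from $J^*$. Each transversal is a net with probability at least $3/4$. By Markov's inequality, Lemma 13 applies to $U$ with probability at least $1/2$.

When it applies, put $R=S\cap S'$. The blocker $T(F(S),R)$ meets $S'$ and avoids $R$. So it meets $U\setminus S$.

On the other hand, there are at most $3^g$ ways to choose the places of sets $R\subseteq S$ in the array. Fix one, and condition on the $n$ entries of $S$. If the blocker $T(F(S),R)$ is defined, it is now fixed, and each other entry falls in it with probability at most $mn/(K-n)$. So the probability that some such blocker meets $U\setminus S$ is at most
$$\frac{3^g\,g\,mn}{K-n}<\frac12 .$$
This is a contradiction. □

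## C The Attack

*Proof of Theorem 4.* Let the learner use $n$ records. We will choose an integer $Q$ large, and then an integer $b$ large and $\eta>0$ small. Take $k$ independent thresholds $a^j_i$ of very great length. Call $j$ the *chain* and $i$ the *position* of $a^j_i$. These points are distinct. Records on chain $j$ are given the group $\min\{j,r\}$.

*Step 1: making the learner depend only on order.* A *configuration* consists of a database of $n$ labeled points from the chains, and two further points $x,x'$ from the chains. Its *value* is $\mathbb E[y(x)y(x')]$, where $y$ is the learner's output on that database. Its *type* records the chains, the labels, and the relative order of the $n+2$ positions, including ties.

Color each set of $n+2$ positions by the table of values, rounded down to multiples of $\eta$, of all configurations on those positions. By Ramsey's theorem there is a monochromatic set as large as we wish. Set aside its last $n+2$ positions, to pad configurations that have ties. On the remaining positions, configurations of the same type have values within $\eta$ of each other.

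*Step 2: the distribution and the isolator.* Split the remaining positions into $k$ consecutive ranges. Identify each position in range $j$ with the point of chain $j$ at that position. Lay out each range as
$$B_0,\ x_1,\ B_1,\ x_2,\ \dots,\ x_{2Q},\ B_{2Q},$$
where each $x_t$ is a single point and each $B_t$ is a block of $b$ points.

Let $D$ be uniform on the $2Qk$ points $x_t$, with label 1 exactly when $t\le Q$. It is realizable because the thresholds are independent.

Let $\bar y_t$ be the average of $y$ over $B_t$. In each range, the isolator names a point $x_t$ that maximizes the jump $|\bar y_t-\bar y_{t-1}|$.

*Step 3: a variance bound.* Fix a database drawn from $D$. Its points cut the unsampled points of each range into consecutive *cells*. Let $(c_x)$ be real coefficients on the unsampled points, with sum zero on every cell. We claim that
$$\mathbb E\Bigl(\sum_xc_x\,y(x)\Bigr)^2\le\|c\|_2^2+\eta\|c\|_1^2 . \tag{4}$$

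By Step 1, for $x\ne x'$ the number $\mathbb E[y(x)y(x')]$ is within $\eta$ of a number $\kappa(x,x')\in[0,1]$ that depends only on the two cells. For $x=x'$ it is within 1 of the number belonging to that cell. Since $\sum_{x,x'}c_xc_{x'}\kappa(x,x')=0$, inequality (4) follows.

*Step 4: small jumps at unsampled points.* If $x_t$ is unsampled, then $B_{t-1}$, $x_t$ and $B_t$ lie in one cell. By (4) and Markov's inequality,
$$\Pr\bigl[\,|\bar y_t-\bar y_{t-1}|\ge1/(8Q)\,\bigr]\le64Q^2(2/b+4\eta). \tag{5}$$
Let $\chi_t=1$ for $t\le Q$ and $\chi_t=-1$ otherwise. In each range put
$$\Delta=\frac1Q\sum_{t:\ x_t\text{ unsampled}}\chi_t\,\bigl(y(x_t)-\bar y_t\bigr).$$
Its coefficients have $\|c\|_2^2\le4/Q$ and $\|c\|_1\le4$. So
$$\Pr[\,|\Delta|\ge1/8\,]\le64(4/Q+16\eta). \tag{6}$$

The database repeats a point with probability at most $n^2/(2Qk)$. Choose $Q\ge\max\{8n,1/w\}$ large, then $b$ large and $\eta$ small. With probability at least $1-\gamma$, there is then no repetition, and none of the events in (5) and (6) occurs in any range.

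*Step 5: a large jump somewhere.* Suppose also that $\mathrm{err}_D(y)\le1/(4k)$. Then $y$ errs on at most $Q/2$ of the points $x_t$ in each range, so $\frac1Q\sum_t\chi_t\,y(x_t)\ge1/2$. Hence
$$\frac1Q\sum_{t=1}^{2Q}\chi_t\,\bar y_t\ \ge\ \frac12-\frac18-\frac nQ\ \ge\ \frac14 .$$
Thus $\bar y_t-\bar y_{t'}\ge1/4$ for some $t\le Q<t'$, and some jump is at least $1/(8Q)$. By Step 4, the largest jump in each range is at a sampled point. □

## D The List Sanitizer

*Proof of Theorem 6.*

*Step 1: privacy.* We verify (1) with $\Lambda=2\theta^{-2}$. Write $\Pr_J$ for probabilities given $J$. In step 3 of the sanitizer, each subset of $S$ is chosen with probability at least $\gamma2^{-n}=\theta$. So
$$\theta\,\frac{\varphi_J(y,R)\,f_J(y,R)}{|J|^n}\ \le\ \Pr\nolimits_J[(y,R)]\ \le\ \frac{\varphi_J(y,R)\,f_J(y,R)}{|J|^n}. \tag{7}$$

Let $i\notin J$ and $R\subseteq J$, with $f_{J+i}(y,R)>0$. We drop the arguments $(y,R)$.

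Suppose first that $\rho_{J+i}\ge2$. Deleting $i$ alone then leaves $f_J>\theta f_{J+i}$. If a set $T$ witnesses $\rho_J$, then
$$f_{(J+i)\setminus(T+i)}=f_{J\setminus T}\le\theta f_J\le\theta f_{J+i}.$$
So $\rho_{J+i}\le\rho_J+1$, which is also true when $\rho_J=\infty$. Hence $\varphi_{J+i}\le2\varphi_J$, and (7) gives
$$\Pr\nolimits_{J+i}[(y,R)]\le2\theta^{-2}\Pr\nolimits_J[(y,R)].$$

A pair with $\rho_{J+i}=1$ passes step 4 with probability $2^{1-m}\le\delta$. So all such pairs together have probability at most $\delta$. Aborting has probability at least $\gamma\ge1/\Lambda$ for every $J$. This proves (1), and Lemma 9 applies.

*Step 2: the list.* We have $\sum_{i\notin R}f_J(y,R+i)\le nf_J(y,R)$, so $|\mathrm{Heavy}(y,R)|\le nm/\theta$. Only sets with $|R|\le n$ have $f_J(y,R)>0$. Therefore
$$|L_{j+1}|+1\le(|L_j|+1)^n\cdot2nm/\theta .$$
Since $j<\lceil n/\gamma\rceil$ and $m\ge2$, we get $|L|\le m^c$ for some $c=c(n,\gamma)$.

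The construction of $L_j(y)$ is invariant under permutations of $J$ that preserve the records. So $L$ contains either all or none of the indices holding a given record.

*Step 3: the output.* Call $(u,y)$ *bad* if some $R\subseteq S$ has $\rho_J(y,R)<m$ and $S\cap\mathrm{Heavy}(y,R)=\emptyset$.

Fix $(y,R)$ with $\rho_J(y,R)<m$, and a witness $T$. In the sum defining $f_J(y,R)$, the tuples that miss $T$ contribute at most $\theta f_J(y,R)$. The tuples that contain a non-heavy index of $T$ contribute at most $|T|(\theta/m)f_J(y,R)\le\theta f_J(y,R)$. Every tuple that misses $\mathrm{Heavy}(y,R)$ is of one of these two kinds. Hence
$$\Pr[\text{bad}]\le\frac{2\theta}{|J|^n}\sum_{y,R}f_J(y,R)\le2\theta\cdot2^n=2\gamma .$$

The sets $S\cap L_j(y)$ increase with $j$, and change at most $n$ times. So with probability at least $1-\gamma$ we have $S\cap L_{j+1}(y)=S\cap L_j(y)$. In that case, with $R=S\cap L$, the set $S$ misses $\mathrm{Heavy}(y,R)$. Unless $(u,y)$ is bad, it follows that $\rho_J(y,R)\ge m$ and $\varphi_J(y,R)=1$.

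Step 3 of the sanitizer chooses this $R$ with probability at least $1-2\gamma$. The total probability of failure is at most $5\gamma$. □

*Proof of Corollary 7.* Run the list sanitizer, but abort whenever $|R|>s$. Inequality (7) is unchanged for the remaining pairs, so the proof of privacy still holds.

Choose $N=O_{n,\gamma}(m^c/\varepsilon w)$ so that $|J|\ge\max\{m^c/w,\ n^2/\gamma\}$ with probability at least $1-\gamma$. Fix such a $J$ and a database $z$. Let $D'$ be the empirical distribution of $z_J$, so that $z_u\sim(D')^n$.

Consider the isolator for $D'$ that draws $j$ and answers $y$ with the set of records indexed by $L_j(y)$. By part 1 of Theorem 6, this set has $D'$-measure $|L|/|J|\le w$. Since $\mathcal M$ is resistant, $\Pr[|S\cap L|>s]\le\gamma$. By part 2, the sanitizer therefore outputs $y=\mathcal M(z_u)$ with probability at least $1-6\gamma$.

Now let $z\sim D^N$. The entries of $u$ are distinct with probability at least $1-n^2/|J|\ge1-\gamma$, and given that they are, $z_u\sim D^n$. Adding the probability that $J$ is too small, the statistical distance is at most $8\gamma$. □
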